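\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\veps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\newcommand\TV{\operatorname{TV}}
\newcommand\Wass{\mathcal{W}_1}
\newcommand\poly{\operatorname{poly}}
\newcommand\dist{\operatorname{dist}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\empar[1]{\smallskip\noindent\emph{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Learning the identifiable part of a mixture of spherical Gaussians:\\
unequal variances without non-degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

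\begin{document}
\maketitle

\begin{abstract}
We give an estimator for mixtures of $k$ spherical Gaussians in $\R^d$, with
unknown and unequal variances, that assumes no separation, rank or condition
number bound. On each instance it competes with an oracle that is told all
means and variances and only has to estimate the weights. If the oracle can
estimate the weight of a component to inverse polynomial accuracy from $n$
samples, then the estimator finds that component in time polynomial in $n$ and
the size parameters, however degenerate the rest of the mixture is. The same
holds for the whole mixing measure in Wasserstein distance. The degree of the
polynomial is an absolute constant. The only geometric requirement is that the
means lie in some hyperplane, which is automatic when $k\le d$.
\end{abstract}

\section{Introduction}

\citet{HK13} showed that a mixture of spherical Gaussians can be learned in
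polynomial time when its means are linearly independent. Linear independence
is far from necessary for estimation. It excludes three collinear means, and
two components that differ only in variance. Like any bound on a condition
number, it is also a requirement on the entire mixture: one nearly redundant
component voids the guarantee for all the others. This paper replaces it by
hypotheses that are necessary for accurate estimation, and that can be imposed
on one component at a time.

The model is as follows. A hidden label $h\in[k]$ has $\Pr(h=i)=w_i$. Given
$h=i$, the observation $X\in\R^d$ has density $f_i:=\N(\mu_i,v_iI)$. Put
\[
\theta_i:=(\mu_i,v_i)\in\R^{d+1},\qquad
P_w:=\sum_{i=1}^k w_if_i,
\]
and let $\nu_w$ be the mixing measure, which has mass $w_i$ at $\theta_i$. We
write $\TV$ for total variation distance, $|\cdot|$ for the Euclidean norm,
and $\Wass$ for the corresponding $1$-Wasserstein distance. The estimator is
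given numbers $w_0$ and $R$ such that
\begin{equation}\label{eq:bounds}
w_i\ge w_0>0,\qquad v_i\ge1,\qquad |\theta_i|\le R\qquad(i\in[k]).
\end{equation}
It is not given $k$, but $k\le1/w_0$. The lower bound on $v_i$ fixes the unit
of length.

\begin{condition}[Spare direction]\label{cond:spare}
Either (a) the means lie in an unknown affine hyperplane of $\R^d$, or (b) the
variances all equal a known value.
\end{condition}

Every mixture with $k\le d$ satisfies (a), and in particular every mixture
with linearly independent means does.

We measure the difficulty of an instance by how far its weights can move, with
the components held fixed, while its distribution barely changes. With $w'$
ranging over the probability vectors that satisfy
$\TV(P_{w'},P_w)\le\delta$, define
\[
\omega_i(\delta):=\max_{w'}|w_i'-w_i|,\qquad
\omega(\delta):=\max_{w'}\Wass(\nu_{w'},\nu_w).
\]
These are moduli of continuity in the sense of \citet{DL91}. They bound from
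below the error of any procedure that uses about $1/\delta$ samples, even one
that knows $\theta_1,\dots,\theta_k$ (Proposition~\ref{prop:lower}). Our main
result, Theorem~\ref{thm:main}, is an efficient converse. In time polynomial
in $1/\delta$ and the size parameters, one can find every component for which
$\omega_i(\delta)$ is small, and the whole mixing measure if $\omega(\delta)$
is small. No spurious component is reported.

\paragraph{Related work.}
One line of work assumes separated means. Polynomial time was reached at
separation about $k^{1/4}$ by \citet{VW04}, and at $k^c$ for any $c>0$ by
\citet{HL18}, \citet{KSS18} and \citet{DKS18}. For identity covariances,
\citet{LL22} reached $(\log k)^{1/2+c}$. \citet{DK25} reached the statistical
threshold $\sqrt{\log k}$ of \citet{RV17} under a further restriction on the
pairwise distances. A second line follows \citet{HK13} in assuming algebraic
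non-degeneracy, of the means or of their tensor powers, often obtained by
random perturbation \citep{GVX14,BCMV14,ABGRV14,GHK15}. Without either kind of
assumption, the algorithms of \citet{BS10} and \citet{MV10}, and the
Wasserstein rates of \citet{WY20} and \citet{DWYZ23}, have exponents that grow
with $k$. This growth is unavoidable in the worst case. Theorem~\ref{thm:main}
instead ties the running time to the statistical difficulty of the given
instance. We know of no earlier guarantee of this kind with an exponent
independent of $k$.

Density estimation does not require identifiability. \citet{TH26} give a
polynomial-time improper density estimator for spherical mixtures with a
common variance. \citet{CK26} allow different well-conditioned covariances in
quasi-polynomial time. These density estimators do not return the components.

The closest work in technique is \citet{TH26}. They split an observation into
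conditionally independent views by adding and subtracting noise
\citep{LDWR23,NDGW24}. One view selects a cell of a cover of the means, with
Gaussian decay of the leakage between cells, and another supplies local
Hermite moments. We use this design. They also continue a likelihood ratio
analytically in the scale of the mean, which is related to our proof of
Theorem~\ref{thm:noise}. Our compression of the moments is a tensor-train
version \citep{Ose11} of the recursive projections of \citet{LL22} and
\citet{DK25}. Reading variances from a direction without signal, and
separating components along a random direction, are both taken from
\citet{HK13}. The passage from a modulus of continuity to a test function is
a standard duality \citep{DL91,PW19}.

Splitting by added noise requires the variance of the component that produced
the observation. This is a recognized obstacle for mixtures with unequal
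variances \citep{HATH24}. Theorem~\ref{thm:views} overcomes it. The other main
ingredient is a variational last step which, unlike a tensor decomposition,
needs no spectral gap.

\section{Estimation from simulated views}

Throughout, $C$ and $c$ are positive absolute constants that may change from
line to line. The first theorem shows that one observation can stand in for
five conditionally independent noisy observations, although its variance is
unknown.

\begin{theorem}[Observable multi-view moments]\label{thm:views}
Suppose that the last coordinate of every $\mu_i$ is zero. Fix $s>0$, and put
$u_i:=v_i/s$ and $\cI:=\{i:2/3\le u_i\le3/2\}$. Let $\E_i$ denote expectation
under $\N(\mu_i/\sqrt s,(u_i+100)I)$. For every integer $N\ge1$ there is a
function $W=W_N\colon(0,\infty)\to[0,1]$, with $W(u)\ge1-150(u-1)^2$ on
$[2/3,3/2]$, for which the following holds. For any measurable
$g_1,\dots,g_5\colon\R^d\to[-1,1]$, there is a randomized statistic $\Xi$ of
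$X$ such that $|\Xi|\le C^N$ and
\[
\Bigl|\E\,\Xi-\sum_{i\in\cI}w_iW(u_i)\prod_{l=1}^5\E_ig_l\Bigr|\le C(2/3)^N.
\]
It is computed, without knowledge of the parameters, from $\poly(d,N)$
operations and $N+1$ evaluations of each $g_l$.
\end{theorem}

\begin{remark}
The constants do not depend on $d$. An error in a guessed variance will affect
only the correlation between views and the variance of a single coordinate.
The expectation of a product is analytic in both, with dimension-free bounds.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:views}]
Rescale so that $s=1$, and write $X=(X',S)$ with $S$ the last coordinate.

\empar{Splitting with a guessed variance.}
For $u\in[2/3,3/2]$, draw centered jointly Gaussian
$Z_1,\dots,Z_5\in\R^{d-1}$ with covariances $100I$ and cross-covariances
$-uI$. This is possible because $100-4u>0$. Draw independent
$S_1,\dots,S_5\sim\N(0,u+100)$, and set
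\[
Y_l(u):=(X'+Z_l,S_l),\qquad
\Phi_i(u):=\E\Bigl[\prod_lg_l(Y_l(u))\Bigm|h=i\Bigr].
\]
Given $h=i$, the views are independent of $S$. The vectors $X'+Z_l$ have
covariance $(u_i+100)I$ and correlation $\varrho=(u_i-u)/(u_i+100)$. Hence
$\Phi_i(u_i)=\prod_l\E_ig_l$ for $i\in\cI$.

\empar{Analyticity.}
Let $G_1,\dots,G_5$ be jointly Gaussian standard vectors with
cross-covariances $\varrho I$. Then
$\E\prod_le^{\ip{t_l}{G_l}-|t_l|^2/2}=\exp(\varrho\sum_{l<l'}\ip{t_l}{t_{l'}})$.
Comparing coefficients gives the classical diagram formula for polynomials
$p_l$:
\begin{equation}\label{eq:diagram}
\E\prod_lp_l(G_l)=\sum_{(n_e)}\frac{\varrho^{\sum_en_e}}{\prod_en_e!}\,
\bigl[A_1^{(n_1)},\dots,A_5^{(n_5)}\bigr].
\end{equation}
Here $(n_e)$ assigns non-negative integers to the ten edges of the complete
graph on five vertices, and $n_l:=\sum_{e\ni l}n_e$. The tensor
$A_l^{(n)}:=\E[p_l(G_l)\mathrm{He}_n(G_l)]$ is the $n$-th Hermite coefficient
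of $p_l$, and the bracket contracts $n_e$ indices along each edge $e$.

By Cauchy--Schwarz, the bracket is at most the product of the Frobenius norms,
and $\|A_l^{(n)}\|_F\le\sqrt{n!}\,\|p_l\|_2$. Since
$n_l!\le4^{n_l}\prod_{e\ni l}n_e!$, each term of \eqref{eq:diagram} has
modulus at most $(4|\varrho|)^{\sum_e n_e}\prod_l\|p_l\|_2$. For complex
$|\varrho|\le1/8$, the series therefore converges uniformly and is bounded by
$2^{10}\prod_l\|p_l\|_2$. Approximation in $L^5$ extends \eqref{eq:diagram} to
bounded functions.

Now fix $i\in\cI$ and let $u$ be complex with $|u|\le9$. Then
$|\varrho|<1/8$. The Gaussian density with variance $u+100$ is analytic in $u$
and has $L^1$ norm $(|u+100|/\operatorname{Re}(u+100))^{1/2}\le2$. Integrate
the last coordinate of each $g_l$ against it and apply \eqref{eq:diagram}.
This extends $\Phi_i$ analytically to $|u|\le9$, with $|\Phi_i|\le C$.

\empar{Functions of the variance.}
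Put $x:=u/(1+u)$ and $y:=4x(1-x)$, and let $x_i$ correspond to $u_i$. The
interval $u\in[2/3,3/2]$ becomes $x\in[2/5,3/5]$, and outside it $y\le24/25$.
For $S\sim\N(0,u)$ and integers $p\ge0$, direct integration gives
\[
\E\,\psi_p(S)=x^p\sqrt y,\qquad\text{where}\quad
\psi_p(S):=\frac{\sqrt{2\pi}\,|S|^{2p+1}e^{-S^2/2}}{2^pp!}\le4\sqrt{p+1}.
\]
Define
\[
W(u):=y^{400N+1/2}\sum_{m=0}^N\binom{400N+m-1/2}{m}(1-y)^m.
\]
This is the probability that a negative binomial variable of mean
$(400N+\frac12)(1-y)/y$ is at most $N$. So $0\le W\le1$, and Markov's
inequality gives $1-W\le400(1-y)/y=100(u-1)^2/u$. Also
$W\le y^{400N}\binom{401N+1}{N}\le y^{400N}(402e)^N$.

\empar{Interpolation.}
Take $N+1$ equally spaced nodes $x^{(a)}$ from $2/5$ to $3/5$, with
corresponding variances $u^{(a)}$ and Lagrange polynomials $\ell_a$. The
denominator of $\ell_a$ has modulus $a!(N-a)!/(5N)^N\ge(10e)^{-N}$, so the
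coefficients of $\ell_a$ have absolute sum at most $(20e)^N$. Thus
$W\ell_a/\sqrt y$ is a polynomial in $x$ of degree $O(N)$ whose coefficients
have absolute sum at most $C^N$. Replacing each $x^p$ by $\psi_p$ gives a
function $\Psi_a$ with $|\Psi_a|\le C^N$ and
$\E[\Psi_a(S)\mid h=i]=W(u_i)\ell_a(x_i)$. Set
\[
\Xi:=\sum_a\Psi_a(S)\prod_lg_l\bigl(Y_l(u^{(a)})\bigr),\quad\text{so that}\quad
\E[\Xi\mid h=i]=W(u_i)\sum_a\ell_a(x_i)\Phi_i(u^{(a)}).
\]
For $i\notin\cI$, the last expression has modulus at most
$(24/25)^{400N}(402e)^N(N+1)(20e)^N\le e^{-N}$. For $i\in\cI$, note that every
complex $x$ within $3/10$ of $[2/5,3/5]$ has $|x/(1-x)|\le9$. Cauchy's
estimate and the Lagrange remainder formula show that
$\sum_a\ell_a(x_i)\Phi_i(u^{(a)})$ is within $C(2/3)^{N+1}$ of $\Phi_i(u_i)$.
Averaging over $h$ completes the proof.
\end{proof}

The views are noisier than the data. The next theorem shows that this costs
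only a polynomial, in any dimension.

\begin{theorem}[Effect of added noise]\label{thm:noise}
For every $T\ge1$ there are $C_T,c_T>0$ such that the following holds. Let
$g_t:=\sum_{i=1}^kx_i\,\N(\mu_i,(u_i+t)I)$, where the $\mu_i\in\R^d$ are
arbitrary, $u_i\in[2/3,3/2]$, and $x\in\R^k$ has $\|x\|_1\le1$. Then
\[
\|g_0\|_1\le C_Tk^2\|g_T\|_1^{c_T}.
\]
\end{theorem}

\begin{proof}
Constants in this proof may depend on $T$. Take any $\tau\in(0,1]$ with
$\|g_T\|_1\le\tau$, and write $f_{i,t}:=\N(\mu_i,(u_i+t)I)$. Fix $i$, draw
$z\sim\N(0,I)$, and let $U(t)$ be the value of $g_t/f_{i,t}$ at the point
$\mu_i+\sqrt{u_i+t}\,z$. Then $U=\sum_lx_le^{H_l}$. With $a_l:=\mu_l-\mu_i$,
$b_l:=u_i-u_l$ and $r:=(u_i+t)/(u_l+t)$, the exponent is
\[
H_l(t)=\frac d2(\log r+1-r)+\frac{1-r}2(|z|^2-d)
+\frac{\sqrt{u_i+t}}{u_l+t}\ip{a_l}z-\frac{|a_l|^2}{2(u_l+t)}.
\]
It is analytic on
$\Omega:=\{-1/6<\operatorname{Re}t<T+2,\ |\operatorname{Im}t|<1/4\}$. For
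$t\in\Omega$ and $u\in[2/3,3/2]$, the number $u+t$ has modulus in $[1/2,C]$
and argument in $[-\pi/6,\pi/6]$. Since
\[
\log r+1-r=-b_l^2\int_0^1\frac{y\,dy}{(u_l+t)(u_l+yb_l+t)},
\]
it follows that, on $\Omega$,
\[
\operatorname{Re}H_l\le-c(db_l^2+|a_l|^2)
+C|b_l|\,\bigl||z|^2-d\bigr|+C|\ip{a_l}z|.
\]
Let $\lambda\ge0$. Except with probability $4ke^{-\lambda}$, we have
$||z|^2-d|\le2\sqrt{d\lambda}+2\lambda$ \citep{LM00} and
$|\ip{a_l}z|\le|a_l|\sqrt{2\lambda}$ for all $l$. As $|b_l|\le1$, completing
squares then gives $|U|\le e^{C_1\lambda}$ throughout $\Omega$.

For real $t\ge T$ we have $\E|U(t)|=\|g_t\|_1\le\tau$, because convolution
contracts $L^1$. So $\int_T^{T+1}|U|\le\sqrt\tau$ except with probability
$\sqrt\tau$. On both good events, $e^{-C_1\lambda}U$ is bounded by one on
$\Omega$. It is therefore $C$-Lipschitz on $[T,T+1]$, and hence at most
$C\tau^{1/4}$ in modulus there. The two-constants theorem on
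$\Omega\setminus[T,T+1]$ gives $|U(0)|\le Ce^{C_1\lambda}\tau^{c_1}$, where
$4c_1$ is the harmonic measure of the slit seen from $0$. Choose $\lambda$ so
that $e^{C_1\lambda}=\tau^{-c_1/2}$. We conclude that
$|g_0|\le C\tau^cf_{i,0}$ outside a set of $f_{i,0}$-probability $Ck\tau^c$.

On the region where $f_{i,0}$ is the largest of the $k$ densities, we also
have $|g_0|\le f_{i,0}$. The integral of $|g_0|$ over this region is thus at
most $Ck\tau^c$. Sum over $i$.
\end{proof}

We now state the main result. Running time counts real arithmetic operations,
with elementary functions, Gaussian draws and symmetric eigendecompositions
taken to be exact.

\begin{theorem}[Finite sample guarantee]\label{thm:main}
There are an absolute constant $c_*>0$ and an algorithm with the following
property. Assume \eqref{eq:bounds} and Condition~\ref{cond:spare}. Pick
$\veps,\delta\in(0,1)$, and put
\[
\eta:=c_*\Bigl(\frac{\veps w_0}{dR}\Bigr)^{36}.
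\]
The algorithm uses $\poly(d,R,1/w_0,1/\veps,1/\delta)$ samples and time. It
returns a list of points of $\R^{d+1}$ and, if the list is not empty, a
probability measure $\hat\nu$ on it. With probability at least $9/10$, all of
the following hold.
\begin{enumerate}
\item[(i)] The list has at most $k$ points, each within $\veps$ of some
$\theta_i$.
\item[(ii)] For every $i$ with $\omega_i(\delta)\le\eta$, the list has a point
within $\veps$ of $\theta_i$.
\item[(iii)] If $\omega(\delta)\le\eta$, then the list is not empty and
$\Wass(\hat\nu,\nu_w)\le\veps$.
\end{enumerate}
\end{theorem}

The algorithm and the proof are in Appendix~\ref{app:main}. The threshold
$\eta$ does not depend on $\delta$, so the theorem also applies when the
moduli decay very slowly. The hypotheses in (ii) and (iii) hold whenever an
oracle can succeed.

\begin{proposition}[Comparison with an oracle]\label{prop:lower}
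Consider any estimator that uses $n$ samples and may depend on
$\theta_1,\dots,\theta_k$. Suppose that, for every probability vector
$w'\ge w/2$, it estimates $\nu_{w'}$ to within $\eta/4$ in $\Wass$ with
probability at least $2/3$ under $P_{w'}$. Then $\omega(1/(2n))\le\eta$. If it
instead estimates $w_i'$ to within $\eta/4$, then $\omega_i(1/(2n))\le\eta$.
\end{proposition}

\begin{proof}
This is Le Cam's two-point argument. Let $\TV(P_{w''},P_w)\le1/(2n)$ and
$w':=(w+w'')/2$. The laws of $n$ samples from $P_w$ and from $P_{w'}$ are
within $1/4$ in total variation. Under $P_w$, the success events for $w$ and
for $w'$ have probabilities at least $2/3$ and $5/12$, so they intersect.
Hence $\Wass(\nu_{w'},\nu_w)\le\eta/2$. By Kantorovich duality,
$\Wass(\nu_{w''},\nu_w)=2\Wass(\nu_{w'},\nu_w)$. The argument for a single
weight is the same.
\end{proof}

So if the oracle reaches accuracy $\eta/4$ from $n$ samples, the algorithm
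reaches accuracy $\veps$ in time $\poly(n,d,R,1/w_0,1/\veps)$.

When every component is wanted separately, one number governs the cost. For
$k\ge2$, let
\[
\gamma(P_w):=\min\{\TV(P_{w'},P_w):
w'\text{ is a probability vector with a zero entry}\}.
\]

\begin{corollary}[Recovery of all components]\label{cor:all}
Assume Condition~\ref{cond:spare}, $v_i\ge1$, $|\theta_i|\le R$, and
$\gamma(P_w)\ge\gamma>0$. For $\veps\in(0,1)$, one can use
$\poly(d,R,1/\gamma,1/\veps)$ samples and time to find, with probability at
least $9/10$, the number $k$ and estimates that satisfy, after relabeling,
\[
|\hat\theta_i-\theta_i|\le\veps,\qquad|\hat w_i-w_i|\le\veps w_i
\qquad(i\in[k]).
\]
Conversely, an oracle that estimates all weights to relative error $1/5$, with
probability $2/3$ under every $P_{w'}$ with $w'\ge w/2$, needs at least
$2/(3\gamma(P_w))$ samples.
\end{corollary}

\begin{proof}
Moving all of the weight $w_i$ to a component $l\ne i$ shows that
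$\gamma\le w_i\TV(f_i,f_l)$. Thus $w_i\ge\gamma$. Since variances are at least
one, $\TV(f_i,f_l)\le\sqrt d\,|\theta_i-\theta_l|$. So the parameters are at
least $2r$ apart, where $r:=\gamma/(2\sqrt d)$. Extending the segment from $w$
through $w'$ to the boundary of the simplex gives
$\TV(P_{w'},P_w)\ge\gamma\|w'-w\|_1/2$. Hence
$\omega(\delta)\le2R\delta/\gamma$.

Apply Theorem~\ref{thm:main} with $w_0=\gamma$, accuracy
$\veps_1=\veps\gamma^2/(10d)$, and $\delta=\gamma\eta/(2R)$. Let $\hat w_i$ be
the mass of $\hat\nu$ within $\veps_1$ of $\theta_i$. Test (iii) against the
$1$-Lipschitz function $(r-|\theta-\theta_i|)_+$ and use (i). This gives
$|\hat w_i-w_i|\le2\veps_1/r<\veps w_i$. In particular each $\theta_i$ has a
list point within $\veps_1$, and by (i) it has exactly one.

For the converse, let $w'$ be the midpoint of $w$ and a minimizer in the
definition of $\gamma(P_w)$. Some $w_i'$ equals $w_i/2$, so the success events
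for $w$ and $w'$ are disjoint. This forces $n\gamma(P_w)/2\ge1/3$.
\end{proof}

\section{Discussion}

\paragraph{Linear independence, one mean at a time.}
Let $\Delta_i$ be the distance from $\mu_i$ to the affine span of the other
means, and suppose that $\Delta_i>0$. There is a unit vector $a$ along which
the other means agree and $\mu_i$ differs from them by $\Delta_i$. For
$g:=P_{w'}-P_w$, Cauchy--Schwarz gives
\begin{equation}\label{eq:loo}
|w_i'-w_i|\,\Delta_i=\Bigl|\int\ip ax\,g(x)\,dx\Bigr|
\le\bigl(2R^2\|g\|_1\bigr)^{1/2},
\qquad\text{so}\qquad
\omega_i(\delta)\le\frac{2R\sqrt\delta}{\Delta_i}.
\end{equation}
Under Condition~\ref{cond:spare}, Theorem~\ref{thm:main}(ii) therefore finds
$(\mu_i,v_i)$ in time $\poly(d,R,1/w_0,1/\veps,1/\Delta_i)$. The other
components may need exponentially many samples to be learned.

If all the $\Delta_i$ are positive, \eqref{eq:loo} gives
$\gamma(P_w)\ge\min_i(w_i\Delta_i/(2R))^2$. This recovers the polynomial bound
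of \citet[Theorem~3]{HK13}, and does so for unequal variances. To see this,
let $\varsigma$ be the $k$-th singular value of $\sum_iw_i\mu_i\mu_i^\top$,
which appears in their bound. Add $\N(0,\varsigma I)$ noise to the data and
divide by $\sqrt\varsigma$. Then $v_i\ge1$ and $\Delta_i\ge1$, and $R$ is
polynomial in their parameters, so Corollary~\ref{cor:all} applies.
Logarithmic dependence on the failure probability follows by repeating the
algorithm and returning an output that is close to most of the others.

\paragraph{Separated and clustered components.}
Suppose that $\sum_{l\ne i}\int\sqrt{f_if_l}\le1/4$ for each $i$. This holds
if $|\mu_i-\mu_l|^2\ge4(v_i+v_l)\ln(4k)$ for all $i\ne l$. Each $f_i$ then
puts mass at least $3/4$ on the region where it is the largest density.
Testing against the function equal to $\operatorname{sign}(x_i)$ on that
region gives $\|\sum_ix_if_i\|_1\ge\|x\|_1/2$. Hence $\gamma(P_w)\ge w_0/2$,
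and Corollary~\ref{cor:all} covers separated mixtures too.

Next take any mixture with $\gamma(P_w)\ge\gamma$, and split each component
into several whose parameters are within $r$ of the original. The new mixture
can be arbitrarily ill-conditioned, and no single weight in it need be
estimable. Merging the pieces again shows that it satisfies
$\omega(\delta)\le2r+2R(\delta+2\sqrt d\,r)/\gamma$. So
Theorem~\ref{thm:main}(iii) applies, at one polynomial cost, for all $r$ below
an inverse polynomial threshold.

\paragraph{Limitations.}
The polynomial in Theorem~\ref{thm:main} has large degree. When the means are
well conditioned, the estimator of \citet{HK13} is much cheaper. The
comparison with the oracle loses a polynomial in accuracy as well as in sample
size, and the cost depends polynomially on $R$ and $1/w_0$. Finally, we do not
treat unknown variances when the means affinely span $\R^d$. That case
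requires $k>d$, and it includes general univariate Gaussian mixtures.

\appendix

\section{The estimator and its finite sample analysis}\label{app:main}

Until Section~\ref{sec:overall}, we assume that the last coordinate of every
mean is zero.

\subsection{Notation}

Set
\[
\Gamma:=\frac{100d}{w_0^2},\qquad
\rho:=\frac{\veps w_0}{10^4dR\,\Gamma},\qquad
b:=\rho^2.
\]
We first prove Theorem~\ref{thm:main} with $b^6$ in place of $\eta$. The
moduli are non-decreasing in $\delta$, so we may assume $\delta\le b^6$. Put
\[
\Lambda:=\lceil C_0/\delta\rceil,\qquad L:=\ln\Lambda,\qquad
\zeta:=\Lambda^{-K}.
\]
Each of $d$, $k$, $R$, $1/w_0$ and $1/b^6$ is at most $\Lambda$. The constants
$C$ and $c$ below never depend on $K$ or $C_0$. A quantity is
\emph{negligible} if it is at most $\Lambda^C\zeta^c$. The proof needs
finitely many such bounds to be smaller than fixed powers of $1/\Lambda$. We
choose the absolute constant $K$ large enough for this, and then choose $C_0$
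large enough.

The algorithm uses a grid of scales and a grid on the line,
\[
\cS:=\Lambda^{-1}\mathbb Z\cap[1,R+1],\qquad
\cT:=b^3\mathbb Z\cap[-R-1,R+1],
\]
of sizes at most $\Lambda^2$ and $5R/b^3$. Let $c_0$ be the absolute constant
in Lemma~\ref{lem:local}, and put
\[
M:=\max\{101,24/c_0\},\qquad D:=64\sqrt{ML}.
\]
The value of $c_0$ will not depend on $D$, so this is not circular. Write
$x^{\le j}$ for the first $j$ coordinates of $x$. A list $\cA\subset\R^j$ is a
\emph{cover of radius $r$} if it has at most $\Lambda^6$ points and each
$\mu_i^{\le j}$ is within $r\sqrt{v_i}$ of one of them.

\subsection{Algorithm}

Every expectation is estimated from fresh samples.
\begin{enumerate}
\item For $j=1,\dots,d$, build a cover $\cA_j\subset\R^j$ of radius $D$
(Lemma~\ref{lem:cover}).
\item For each $(a,s)\in\cA_d\times\cS$, compute a space $F$ of polynomials
(Lemma~\ref{lem:compress}).
\item Draw a uniform unit vector $\phi\in\R^{d+1}$. For each $t\in\cT$ and
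each $(a,s)$, maximize an estimate of the concave quadratic \eqref{eq:J} over
$F$. Let $\hat J(t)$ be the largest value over all $(a,s)$. If
$\hat J(t)\ge w_0/4$, \emph{accept} $t$ and compute the point $\hat\theta(t)$
in \eqref{eq:theta}.
\item Return as the list a maximal subset of the points $\hat\theta(t)$ with
pairwise distances greater than $\veps/4$.
\item Give each $t\in\cT$ probability proportional to $\hat J(t)+b^2$. Move
this mass to the nearest accepted $t'$, and from there to the list point
nearest to $\hat\theta(t')$. Return the result as $\hat\nu$.
\end{enumerate}

\subsection{Localization}

Fix $j\le d$, a cover $\cA\subset\R^j$ of radius $2D$, a center $a\in\cA$, and
a scale $s\in\cS$. Define $u_i$, $\cI$ and $\E_i$ as in
Theorem~\ref{thm:views}, and put $\xi_i:=(\mu_i^{\le j}-a)/\sqrt s$. Call
component $i$ \emph{central} for $(a,s)$ if $|\xi_i|\le4D$ and
$|u_i-1|\le1/(100d)$.

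Let $H$ be a sufficiently large constant multiple of $D$. For a view $Y$, put
$y:=Y^{\le j}-a/\sqrt s$. Let $\chi(Y)$ be the indicator of the event that
\[
\ip y{a'-a}\le H|a'-a|\ \text{ for all }a'\in\cA,
\qquad\text{and}\qquad
\bigl||y|^2-101j\bigr|\le H\sqrt j+H^2.
\]
Define the local weights $\alpha_i:=w_iW(u_i)\E_i\chi\in[0,w_i]$ for
$i\in\cI$. Sums involving $\alpha_i$ range over $\cI$.

\begin{lemma}[Local weights]\label{lem:local}
If $i$ is central, then
$\alpha_i\ge w_i\bigl(1-1/\Lambda-150(u_i-1)^2\bigr)\ge w_0/2$. Every
$i\in\cI$ satisfies
\[
\alpha_i\le\Lambda^C\exp\bigl(-c_0(|\xi_i|^2+j(u_i-1)^2)\bigr).
\]
\end{lemma}

\begin{proof}
Write $\beta:=u_i-1$ and $\sigma^2:=u_i+100\le102$. Under $\E_i$ we have
$y=\xi_i+\sigma Z$ with $Z$ standard Gaussian, and
\begin{equation}\label{eq:norm}
|y|^2-101j=j\beta+|\xi_i|^2+\sigma^2(|Z|^2-j)+2\sigma\ip{\xi_i}Z.
\end{equation}
With probability at least $1-1/\Lambda$, the projections of $Z$ on the
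directions of $\xi_i$ and of all the $a'-a$ are at most $10\sqrt L$ in
modulus, and $||Z|^2-j|\le C(\sqrt{jL}+L)$. For central $i$ this implies
$\chi=1$. The first claim follows from the lower bound on $W$.

In the rest of the proof, $c$ does not depend on $D$ or $H$. Some
$p=(a'-a)/\sqrt s$ is within $3D$ of $\xi_i$. If $|\xi_i|\ge4H$, then
$\ip{\xi_i}{p/|p|}\ge|\xi_i|-6D\ge H+|\xi_i|/2$, and so
$\E_i\chi\le e^{-c|\xi_i|^2}$. Since $H^2=O(L)$, in all cases
\begin{equation}\label{eq:leak}
\E_i\chi\le\Lambda^Ce^{-c|\xi_i|^2}.
\end{equation}

We claim that also $\E_i\chi\le\Lambda^Ce^{-cj\beta^2}$. This is trivial if
$j\beta^2\le64H^2$. It follows from \eqref{eq:leak} if
$|\xi_i|^2\ge j|\beta|/4$, because $|\beta|\le1/2$. In the remaining case,
$H\sqrt j+H^2+|\xi_i|^2\le j|\beta|/2$. Then $\chi=1$ forces one of the two
random terms in \eqref{eq:norm} to be at least $j|\beta|/4$ in modulus. This
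has probability at most $2e^{-cj\beta^2}+2e^{-cj|\beta|}$, which proves the
claim. Take the geometric mean of the two bounds.
\end{proof}

\subsection{Estimation and compression of local moments}

Add independent $\N(0,(M-101)I)$ noise to $y$ and divide by $\sqrt M$. Under
$\E_i$, the result has density
\[
q_i:=\N(m_i,(1+\beta_i)I_j),\qquad m_i:=\xi_i/\sqrt M,\qquad
\beta_i:=(u_i-1)/M.
\]
Let $\varphi$ be the standard Gaussian density on $\R^j$. Inner products and
unmarked norms of functions refer to $L^2(\varphi)$. Put $r_i:=q_i/\varphi$,
so that $\ip g{r_i}=\int gq_i$. The local moments are the values of the form
\[
\cM(g_1,g_2,g_3,g_4):=\sum_i\alpha_i\prod_{l=1}^4\ip{g_l}{r_i}.
\]

If $r^{(n)}$ is the degree-$n$ Hermite part of $r$, let
$\|r\|_*^2:=\sum_n4^n\|r^{(n)}\|^2$. This norm is multiplicative over
coordinates. It dominates the $L^4(\varphi)$ norm, by the hypercontractive
inequality $\|r\|_{L^4(\varphi)}^2\le\sum_n3^n\|r^{(n)}\|^2$ \citep{Nel73}.

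\begin{lemma}[Accuracy of local moments]\label{lem:moments}
For $i\in\cI$, we have $\|r_i\|_*\ge1$ and
$\alpha_i\|r_i\|_*^6\le\Lambda^C$. Fix a suitable $N=O(KL)$ in
Theorem~\ref{thm:views}. If $\|g_l\|\le1$ for each $l$, then
$\cM(g_1,\dots,g_4)$ can be estimated to within $\zeta$, with failure
probability $e^{-\Lambda}$, from $\Lambda^{O(K)}$ samples and evaluations of
the $g_l$.
\end{lemma}

\begin{proof}
The bound $\|r_i\|_*\ge1$ holds because $\ip1{r_i}=1$. Under the univariate
law $\N(m,1+\beta)$,
\[
\sum_n\frac{t^n}{n!}\E\,\mathrm{He}_n=e^{mt+\beta t^2/2}.
\]
Multiplying the $n$-th coefficient by $2^n$ thus replaces $(m,\beta)$ by
$(2m,4\beta)$. For $|\beta|\le1/8$, the squared $*$-norm of the likelihood
ratio is therefore
\[
(1-16\beta^2)^{-1/2}e^{4m^2/(1-4\beta)}\le e^{8m^2+16\beta^2}.
\]
Hence $\|r_i\|_*^6\le\exp(24(|\xi_i|^2+j(u_i-1)^2)/M)$. Since $M\ge24/c_0$,
Lemma~\ref{lem:local} gives $\alpha_i\|r_i\|_*^6\le\Lambda^C$.

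Let $\bar g_l$ be $g_l$ clipped to $[-B,B]$. By the inequalities of H\"older
and Chebyshev,
\[
|\ip{g_l-\bar g_l}{r_i}|
\le\|r_i\|_{L^4(\varphi)}\,\|g_l\|\,\varphi(|g_l|>B)^{1/4}
\le\|r_i\|_*B^{-1/2}.
\]
Clipping therefore changes $\cM$ by at most $\Lambda^CB^{-1/2}$. This is at
most $\zeta/3$ for some $B=\Lambda^{O(K)}$. Apply Theorem~\ref{thm:views} to
$\chi$ and to the four functions $\bar g_l/B$, each composed with the
standardization above and averaged over its added noise. Using one independent
draw of the noise in each evaluation preserves the mean of $\Xi$ and the bound
on $|\Xi|$. Choose $N$ with $CB^4(2/3)^N\le\zeta/3$. Since
$|B^4\Xi|\le\Lambda^{O(K)}$, Hoeffding's inequality finishes the proof.
\end{proof}

The algorithm makes polynomially many such estimates. With probability at
least $0.99$, all those based on a valid cover are accurate. We take them to
be accurate from now on.

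\begin{lemma}[Compression]\label{lem:compress}
In polynomial time one can compute an orthonormal basis of a space
$F\subset L^2(\varphi)$ of dimension at most $1/w_0$, with the following
properties. The basis can be evaluated in polynomial time. If $\Pi$ is the
orthogonal projection onto $F$, then $|\cM(g_1-\Pi g_1,g_2,g_3,g_4)|$ is
negligible, uniformly over $\|g_l\|\le1$.
\end{lemma}

\begin{proof}
Let $Q$ be the space of univariate polynomials of degree at most
$\lceil\log_2(1/\zeta)\rceil$. Every univariate $r$ satisfies
$\dist(r,Q)\le\zeta\|r\|_*$. Let $F_0$ be the constants. Given a space
$F_{l-1}$ of functions of the first $l-1$ coordinates, estimate the symmetric
matrix of $\cM(\cdot,\cdot,1,1)$ on $F_{l-1}\otimes Q$ in the orthonormal
product basis. The error has operator norm at most $\Lambda^2\zeta$. Let $F_l$
be spanned by the top $\lfloor1/w_0\rfloor$ eigenvectors, or by all of them if
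there are fewer. Set $F:=F_j$. The basis of $F_l$ is evaluated from that of
$F_{l-1}$ by one matrix--vector product.

Let $r_i^{\le l}$ be the product of the first $l$ univariate factors of $r_i$.
The exact matrix at step $l$ is the restriction of
$\sum_i\alpha_ir_i^{\le l}\otimes r_i^{\le l}$, so it is positive semidefinite
of rank at most $k$. By Weyl's inequality, its quadratic form is at most
$2\Lambda^2\zeta$ on discarded unit vectors. The discarded part of
$\sqrt{\alpha_i}\,r_i^{\le l}$ thus has norm at most $\Lambda\sqrt{2\zeta}$.
We also have
\[
\dist(r\otimes r',F_{l-1}\otimes Q)\le\dist(r,F_{l-1})\|r'\|+\|r\|\dist(r',Q).
\]
So the numbers
$e_l:=\sqrt{\alpha_i}\dist(r_i^{\le l},F_l)/\|r_i^{\le l}\|_*$ satisfy $e_0=0$
and $e_l\le e_{l-1}+\zeta+\Lambda\sqrt{2\zeta}$. Hence $e_j$ is negligible. By
Lemma~\ref{lem:moments}, so is
\[
\alpha_i\dist(r_i,F)^2\le\sqrt{\alpha_i}\,\|r_i\|_*^2\,e_j.
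\]
Finally, the quantity in the statement is at most
$\sum_i(\alpha_i\dist(r_i,F)^2)^{1/2}(\alpha_i\|r_i\|^6)^{1/2}$.
\end{proof}

\subsection{Covering the means}

Appending a coordinate to a cover increases its radius. We restore the radius
by computing posterior means, whose accuracy does not depend on the radius we
started from.

\begin{lemma}[Cover]\label{lem:cover}
In polynomial time, and with probability at least $0.99$, one can compute for
each $j\le d$ a cover $\cA_j\subset\R^j$ of radius $D$. It has at most
$\Lambda^4$ points, each of norm at most $R$.
\end{lemma}

\begin{proof}
Let $\cA_0$ be the single point of $\R^0$, and suppose that $\cA_{j-1}$ has
been built. Draw two batches of $\Lambda^2$ samples. Except with probability
$2\Lambda e^{-\Lambda}$, every component appears in both. Let $\cA$ be the
product of $\cA_{j-1}$ with the set of $j$-th coordinates of the first batch.
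Except with probability $\Lambda^{-40}$, it is a cover of radius
$D+10\sqrt L\le2D$.

For each $(a,s)\in\cA\times\cS$, consider the functions
\[
V_0:=\sum_l\alpha_lr_l,\qquad V:=\sum_l\alpha_lm_lr_l.
\]
The first represents the linear form $\cM(\cdot,1,1,1)$, and the $p$-th
coordinate of the second represents $\cM(\cdot,y_p,1,1)$. Estimate their
coefficients in the basis of $F$. By Lemmas~\ref{lem:moments}
and~\ref{lem:compress}, this gives $\hat V_0$ and $\hat V$ with negligible
$L^2(\varphi)$ error.

For each $X$ in the second batch and each $s\in\cS$, let $a\in\cA$ be nearest
to $X^{\le j}$. With a fresh standard Gaussian $Z'$, form
\[
Y:=\frac{X^{\le j}-a+\sqrt{s(M-1)}\,Z'}{\sqrt{sM}},\qquad
a^+:=a+\sqrt{sM}\,\frac{\hat V(Y)}{\hat V_0(Y)}.
\]
If $\hat V_0(Y)>0$, project $a^+$ onto the ball of radius $R$ and put it in
$\cA_j$. The projection does not increase the distance to any mean.

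Fix $i$. Let $X$ be the first sample from component $i$ in the second batch,
and take $s\in\cS\cap[v_i,v_i+1/\Lambda]$.

\empar{The selected center is close.}
Write $\mu:=\mu_i^{\le j}$ and $X^{\le j}=\mu+\sqrt{v_i}\,Z$. Except with
probability $\Lambda^{-40}$, we have $|\ip Z{a'-\mu}|\le10\sqrt L\,|a'-\mu|$
for all $a'\in\cA$. The inequality $|X^{\le j}-a|\le|X^{\le j}-a'|$ then gives
\[
|a-\mu|^2-|a'-\mu|^2\le20\sqrt{v_iL}\,(|a-\mu|+|a'-\mu|).
\]
So $|a-\mu|\le(2D+20\sqrt L)\sqrt{v_i}$, and $i$ is central for $(a,s)$.

\empar{Every close center works.}
Fix any $a\in\cA$ for which $i$ is central. Then $Y\sim q_i$, and
$V(Y)/V_0(Y)=\sum_l\pi_lm_l$ with $\pi_l:=\alpha_lr_l(Y)/V_0(Y)$. We have
$\pi_l\le\sqrt{\pi_l}\le(q_l(Y)/(\alpha_iq_i(Y)))^{1/2}$. The variances
$1+\beta_l$ are at most $9/8$, so
\[
\E\,\pi_l\le\alpha_i^{-1/2}\int\sqrt{q_iq_l}\le\Lambda e^{-|m_l-m_i|^2/9}.
\]
The terms of $\sum_l\pi_l|m_l-m_i|$ with $|m_l-m_i|>30\sqrt L$ therefore have
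total expectation at most $\Lambda^{-88}$. Hence
$|V(Y)/V_0(Y)-m_i|\le31\sqrt L$ except with probability $\Lambda^{-88}$.

Let $\mathcal E:=|\hat V-V|+|\hat V_0-V_0|$. Since $V_0\ge\alpha_ir_i$, we
have $\E[\mathcal E(Y)/V_0(Y)]\le\|\mathcal E\|/\alpha_i$, which is
negligible. Thus $\mathcal E(Y)\le\Lambda^{-2}V_0(Y)$ except with probability
$\Lambda^{-20}$. On both events $|V(Y)/V_0(Y)|=O(\sqrt L)$, so the estimated
ratio is within one of the exact ratio. It follows that
\[
|a^+-\mu|\le32\sqrt{sML}\le D\sqrt{v_i}.
\]
A union bound over the at most $\Lambda^6$ centers accounts for the dependence
of the selected center on $X$. A union bound over $i$ and $j$ completes the
proof.
\end{proof}

\subsection{Test functions from identifiability}

From here on, $j=d$ and $\cA=\cA_d$. For $\psi\in[0,1]^k$, let
$\omega(\psi;\delta)$ be the maximum of $|\ip{w'-w}\psi|$ over probability
vectors $w'$ with $\TV(P_{w'},P_w)\le\delta$.

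\begin{lemma}[Dual certificate]\label{lem:dual}
There is an absolute constant $C_2$ such that the following holds. For every
$(a,s)$ and every $\psi\in[0,1]^k$, some function $g$ with
$\|g\|_\infty\le\Lambda^{C_2}$ satisfies
\[
|\ip g{r_i}-\psi_i|\le\tau:=2\omega(\psi;\delta)/w_0+\delta
\qquad(i\in\cI).
\]
\end{lemma}

\begin{proof}
Let $x$ be supported on $\cI$, with $\|x\|_1=1$. Norms $\|\cdot\|_1$ of
densities refer to Lebesgue measure and are invariant under affine changes of
variable. By Theorem~\ref{thm:noise} with $T=M-1$, we can choose $C_2$ so that
$\|\sum_ix_iq_i\|_1\le\Lambda^{-C_2}$ implies $\|\sum_ix_if_i\|_1\le\delta$.

In that case $\bar x:=\sum_ix_i$ has $|\bar x|\le\delta$. The vector
$w':=w+\frac{w_0}2(x-\bar xw)$ is then a probability vector with
$\TV(P_{w'},P_w)\le\delta$, and so $\ip x\psi\le\tau$. In the other case,
$\ip x\psi\le1\le\Lambda^{C_2}\|\sum_ix_iq_i\|_1$. By homogeneity, every
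$x\in\R^{\cI}$ satisfies
\[
\ip x\psi\le\tau\|x\|_1+\Lambda^{C_2}\Bigl\|\sum_ix_iq_i\Bigr\|_1.
\]
The right side is the support function of the compact convex set
\[
[-\tau,\tau]^{\cI}+\bigl\{(\ip g{r_i})_{i\in\cI}:\|g\|_\infty\le\Lambda^{C_2}\bigr\}.
\]
This set therefore contains $(\psi_i)_{i\in\cI}$.
\end{proof}

\subsection{Analysis of the quadratic problems}

Put $z_i:=\ip\phi{\theta_i}\in[-R,R]$. For a fixed unit vector $a$, we have
$\Pr(|\ip\phi a|\le x)\le x\sqrt{d+1}$. So with probability at least $0.99$,
\begin{equation}\label{eq:proj}
|\theta_i-\theta_l|\le\Gamma|z_i-z_l|\qquad\text{for all }i,l.
\end{equation}
Assume this event. For $t\in\cT$, let $i(t)\in[k]$ minimize $|z_i-t|$. Then
\begin{equation}\label{eq:nearest}
|\theta_i-\theta_{i(t)}|\le2\Gamma|z_i-t|\qquad(i\in[k]).
\end{equation}

Fix $(a,s)$. Since $\mu_{i,d}=0$, the number $m_{i,d}=-a_d/\sqrt{sM}$ is
known, and
\[
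\mu_{i,p}=\ip{a_p+\sqrt{sM}\,y_p}{r_i},\qquad
v_i=\ip{s-a_d^2+sM(y_d^2-1)}{r_i}.
\]
Thus each coordinate of $\theta_i$ is the inner product of $r_i$ with a known
polynomial of norm at most $\Lambda^C$. In particular $z_i-t=\ip{p_t}{r_i}$
for such a polynomial $p_t$. Define
\[
\kappa_i(t):=\frac1{1+(z_i-t)^2/b^2},\qquad
\lambda:=\frac{b^2}{4\Lambda^{2C_2}},
\]
and, writing $g[i]:=\ip g{r_i}$,
\begin{align}
J_t(g)&:=2\cM(g,1,1,1)-\cM(g,g,1,1)-b^{-2}\cM(g,g,p_t,p_t)-\lambda\|g\|^2
\label{eq:J}\\
&\phantom{:}=\sum_i\alpha_i\Bigl(2g[i]-\frac{g[i]^2}{\kappa_i(t)}\Bigr)
-\lambda\|g\|^2.\notag
\end{align}
As in the classical Christoffel function, the maximum measures how much mass a
test function can isolate near $t$.

On $F$, the quadratic $J_t$ has coefficients at most $\Lambda^C$ and curvature
at least $\lambda\ge\Lambda^{-C}$. Lemma~\ref{lem:moments} gives its
coefficients with negligible error. We thus obtain its maximizer $g^*$, its
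maximum $J^*$, and the vector $\sum_i\alpha_ig^*[i]\theta_i$, all with
negligible error. For accepted $t$, use the pair $(a,s)$ that attains
$\hat J(t)$, and set
\begin{equation}\label{eq:theta}
\hat\theta(t):=\text{the resulting estimate of }\
\frac1{J^*}\sum_i\alpha_ig^*[i]\,\theta_i.
\end{equation}

\begin{lemma}[Soundness]\label{lem:sound}
Every $t\in\cT$ satisfies
$0\le\hat J(t)\le\sum_{i=1}^kw_i\kappa_i(t)+b^2$. Every accepted $t$ satisfies
$|\hat\theta(t)-\theta_{i(t)}|\le\veps/8$.
\end{lemma}

\begin{proof}
The choice $g=0$ gives $\hat J(t)\ge0$. Since $2x-x^2/\kappa\le\kappa$, we
have $J^*\le\sum_i\alpha_i\kappa_i(t)\le1$, which gives the upper bound.
Optimality of $g^*$ under scaling implies
\[
J^*=\sum_i\alpha_ig^*[i]
=\sum_i\frac{\alpha_ig^*[i]^2}{\kappa_i(t)}+\lambda\|g^*\|^2.
\]
Hence $\sum_i\alpha_ig^*[i]^2(z_i-t)^2\le b^2$. By Cauchy--Schwarz,
$\sum_i\alpha_i|g^*[i]|\,|z_i-t|\le b$. By \eqref{eq:nearest}, the exact ratio
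in \eqref{eq:theta} is within $2\Gamma b/J^*$ of $\theta_{i(t)}$. For accepted
$t$ we have $J^*\ge w_0/5$, so this distance is at most $\veps/10$. The
estimation error is negligible.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Let $t\in\cT$, and suppose that $B_t:=\{i:|z_i-t|\le\rho\}$ is not empty.
There is a pair $(a,s)$ for which $B_t\subseteq\cI$ and
$\alpha_i\ge(1-\Gamma\rho)w_i$ for all $i\in B_t$. For this pair, every
$\psi\in[0,1]^k$ with $\omega(\psi;\delta)\le b^5$ satisfies
\[
\hat J(t)\ge\sum_i\alpha_i\Bigl(2\psi_i-\frac{\psi_i^2}{\kappa_i(t)}\Bigr)-b^2.
\]
\end{lemma}

\begin{proof}
Pick $l\in B_t$, a center $a\in\cA_d$ within $D\sqrt{v_l}$ of $\mu_l$, and a
scale $s\in\cS\cap[v_l,v_l+1/\Lambda]$. By \eqref{eq:proj}, each $i\in B_t$
has $|\theta_i-\theta_l|\le2\Gamma\rho$. It is therefore central, with
$|u_i-1|\le3\Gamma\rho$. Since $\Gamma\rho\le10^{-4}$, Lemma~\ref{lem:local}
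gives the bound on $\alpha_i$.

Take $g$ from Lemma~\ref{lem:dual}, for which $\tau\le3b^5/w_0$. We have
$1/\kappa_i(t)\le10R^2/b^2$. Replacing each $g[i]$ by $\psi_i$ therefore
changes the sum in $J_t(g)$ by at most $32\tau R^2/b^2\le b^2/4$. The penalty
$\lambda\|g\|^2$ is at most $b^2/4$. By Lemma~\ref{lem:compress}, and because
$\|\Pi g\|\le\|g\|$, passing from $g$ to $\Pi g\in F$ lowers $J_t$ by a
negligible amount. The estimation error is negligible as well.
\end{proof}

\subsection{Overall error analysis}\label{sec:overall}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose that the last coordinate of every mean is zero, and use $b^6$ in
place of $\eta$. The cost is $\Lambda^{O(K)}$, which is polynomial. With
probability at least $0.97$, the moment estimates are accurate, the covers are
valid, and \eqref{eq:proj} holds.

\empar{Claim (i).}
By Lemma~\ref{lem:sound}, each list point is within $\veps/8$ of a true
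parameter. List points are more than $\veps/4$ apart, so no two of them share
a parameter.

\empar{Claim (ii).}
Let $t$ be the grid point nearest to $z_i$. Apply Lemma~\ref{lem:complete}
with $\psi$ the indicator of $i$. This gives
$\hat J(t)\ge(1-\Gamma\rho)w_i(1-b^4)-b^2\ge w_0/2$, so $t$ is accepted. By
Lemma~\ref{lem:sound} and \eqref{eq:nearest}, some list point is within
$\veps/4+\veps/8+2\Gamma b^3\le\veps$ of $\theta_i$.

\empar{Claim (iii).}
The number $\psi_i:=\kappa_i(t)$ is a $(1/b)$-Lipschitz function of
$\theta_i$. So $\omega(\psi;\delta)\le\omega(\delta)/b\le b^5$, and
Lemma~\ref{lem:complete} gives
\begin{equation}\label{eq:score}
\hat J(t)+b^2\ge\sum_{i=1}^kG(i,t),\qquad
G(i,t):=(1-\Gamma\rho)\,w_i\kappa_i(t)\,\mathbf1\{|z_i-t|\le\rho\}.
\end{equation}
This is trivially true when $B_t$ is empty. In particular, the grid point
nearest to each $z_i$ is accepted.

For a non-negative unimodal function bounded by one, the sum over
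$b^3\mathbb Z$ is within one of $b^{-3}$ times the integral. Hence
\[
\sum_{t\in\cT}\kappa_i(t)\le\frac\pi{b^2}+1,\qquad
\sum_{t\in\cT:\,|t-z_i|\le\rho}\kappa_i(t)\ge\frac{\pi-2\rho}{b^2}-1.
\]
By Lemma~\ref{lem:sound}, $\sum_t(\hat J(t)+b^2)\le Z:=\pi/b^2+1+10R/b$.
Together with \eqref{eq:score}, this shows that the two marginals of $G/Z$ are
dominated by $w$ and by the law on $\cT$ in Step~5. The total mass of $G/Z$ is
at least
\[
(1-\Gamma\rho)\,\frac{\pi-2\rho-b^2}{\pi+b^2+10Rb}\ge1-2\Gamma\rho.
\]
So $G/Z$ extends to a coupling of these two laws under which $|z_i-t|\le\rho$
with probability at least $1-2\Gamma\rho$.

On that event, the accepted point $t'$ nearest to $t$ has $|z_i-t'|\le3\rho$.
By \eqref{eq:nearest} and Lemma~\ref{lem:sound}, the mass at $t$ ends within
$6\Gamma\rho+3\veps/8$ of $\theta_i$. Off that event, it ends within $3R$.
Therefore
\[
\Wass(\hat\nu,\nu_w)\le3\veps/8+6\Gamma\rho+6R\Gamma\rho\le\veps.
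\]

\empar{Finding the spare direction.}
Under Condition~\ref{cond:spare}(b), append to each sample an independent
centered Gaussian coordinate with the known variance. This leaves the moduli
unchanged. Run the algorithm in dimension $d+1$, and drop the extra coordinate
from its output.

Under Condition~\ref{cond:spare}(a), the covariance of $X$ is
$\Sigma_\mu+(\sum_iw_iv_i)I$, where the covariance $\Sigma_\mu$ of $\mu_h$ is
singular. By Chebyshev's inequality, $\poly(d,R,1/\tau)$ samples estimate the
mean and covariance of $X$ to within $\tau$ with probability at least $0.99$.
Let $\hat\mu$ be the empirical mean, and let $\hat a$ be a unit eigenvector for
the least eigenvalue of the empirical covariance. Then
$\hat a^\top\Sigma_\mu\hat a\le2\tau$, so
\[
|\ip{\hat a}{\mu_i-\hat\mu}|\le\tau':=\sqrt{2\tau/w_0}+\tau\qquad(i\in[k]).
\]

Let $P'$ be the mixture obtained by projecting the means onto the hyperplane
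$\ip{\hat a}{x-\hat\mu}=0$. Each component moves by at most $\tau'$, both in
parameter distance and in total variation. The moduli of $P'$ therefore
satisfy
\[
\omega_i'(\delta/2)\le\omega_i(\delta),\qquad
\omega'(\delta/2)\le\omega(\delta)+2\tau',
\]
provided $\tau'\le\delta/4$. A translation along $\hat a$ and an orthogonal map
take the hyperplane to $\{x_d=0\}$, and in these coordinates $P'$ satisfies
\eqref{eq:bounds}.

Run the algorithm in these coordinates, on fresh samples from $P_w$, with
parameters $\veps/2$ and $\delta/2$. Its sample size $n$ does not depend on
$\tau$. Its threshold is
\[
b^6=\Bigl(\frac{\veps w_0^3}{2\cdot10^6d^2R}\Bigr)^{12},
\]
which is at least $2\eta$ if $c_*$ is small enough. Choose an inverse
polynomial $\tau$ with $\tau'\le\min\{1/(100n),\delta/4,\eta/2\}$. The $n$
samples can then be coupled to equal $n$ samples from $P'$ with probability at
least $0.99$. The three claims for $P'$ with accuracy $\veps/2$ imply them for
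$P_w$ with accuracy $\veps$. The total failure probability is at most $0.05$.
\end{proof}

\end{document}
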